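\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\tP}{\widetilde{\mathbf P}}
\newcommand{\tE}{\widetilde{\mathbf E}}
\newcommand{\bF}{\overline F}

\begin{document}

\title[A logarithmic barrier for super-critical SINR networks]{A Logarithmic Barrier for Relative Entropy Large Deviations in Super-Critical SINR Networks with Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
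{\bf Abstract.}
Sakyi-Yeboah, Andam, Asiedu and Doku-Amponsah state a large deviation principle (LDP) with a relative entropy rate for SINR networks of intensity $\lambda$ whose link probabilities are asymptotic to $a_\lambda q$, where $\lambda a_\lambda\to\infty$. We determine exactly when this LDP holds, conditionally on the devices and in the weak topology. Our networks lie in a cube and have power-law path loss, a common threshold, and independent link fading of any fixed law with finite mean. We assume that $a_\lambda\to0$, that $a_{\lambda+1}/a_\lambda\to1$, and that $q$ is positive and integrable. These assumptions force the fading to have a regularly varying tail. We then prove a full LDP, whose rate function contains a new term for the cost of jamming receivers. For no fading law does the relative entropy rate survive beyond $\lambda a_\lambda=O(\log\lambda)$. For exponential powers it requires $\lambda a_\lambda=o(\log\lambda)$, and this whole range is attained by Pareto fading with suitable path loss. When $\lambda a_\lambda/\log\lambda\to\infty$, losing a fixed fraction of the links has probability at least $e^{-O(\lambda\log\lambda)}$, and we find the exact exponent.
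\end{quote}

\noindent\textit{Keywords:} SINR network, fading, empirical connectivity measure, large deviations, relative entropy, regular variation.

\noindent\textit{AMS Subject Classification:} 60F10, 05C80, 60G55.

\section{Introduction and Background}

\subsection{Introduction}

Large deviation theory measures how unlikely a rare state of a network is, and identifies the cheapest way to produce it. For a random graph with independent links, the cost of a prescribed pattern of links is a relative entropy; see \cite{DM,DA}. In a signal-to-interference-plus-noise ratio (SINR) network the links are dependent. All signals that reach a device interfere with each other, so one very strong signal can remove nearly all the links of that device.

Sakyi-Yeboah, Andam, Asiedu and Doku-Amponsah \cite{SAAD} consider SINR networks of intensity $\lambda$ with link probabilities asymptotic to $a_\lambda q$. They state that the relative entropy LDP holds at speed $\lambda^2a_\lambda$ whenever $\lambda a_\lambda\to\infty$. The dense, critical and sub-critical cases are considered in \cite{SAD,SKD,Sub}. The calculation in \cite[Section 3]{SAAD} treats the links as conditionally independent. In the model defined there, however, the links are a function of the positions and powers, so their conditional law is a point mass. The conditional statement therefore needs further randomness. We supply the standard kind, a fading variable on each directed link, and ask how far the statement can be made to hold by any choice of fading law.

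Large deviations of the interference at one receiver were found by Ganesh and Torrisi \cite{GT} and by Torrisi and Leonardi \cite{TL}. For heavy tails they are caused by a single strong interferer, and we use this idea at a positive fraction of all receivers at once. Hirsch, Jahnel, Keeler and Patterson \cite{HJKP} prove LDPs for connectable receivers, and T\'obi\'as \cite{To} treats dense networks with fading attached to the users. Those results concern deviations of a marked point process, at a speed proportional to the number of users. In \cite{KM}, a few big jumps create an excess of edges in a random graph, whereas here many big jumps create a deficit. We know of no earlier LDP at the speed of the number of links that accounts for the dependence caused by interference.

We show that the scaling hypothesis of \cite{SAAD}, in the form (H) below, limits its own conclusion. It forces a regularly varying fading tail, and such a tail allows a receiver to be jammed at a cost $O(\log\lambda)$ in log-probability. Removing the links of that receiver one at a time costs order $\lambda a_\lambda$. We prove an LDP that describes the competition between the two mechanisms, and deduce a necessary and sufficient condition for the relative entropy rate.

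Section~\ref{S2} states the results. Section~\ref{S3} identifies the possible fading laws, and Section~\ref{S4} proves the LDP. Section~\ref{S5} derives the barrier, the tails of the number of links and an asymptotic equipartition property. Section~\ref{S6} concludes.

\subsection{Background}

Let $\D=[0,1]^d$ and $\W=\D\times(0,\infty)$. Let $\mathcal K$ be a probability law on $(0,\infty)$ with all moments finite, and put $\pi=\mathrm{Leb}\otimes\mathcal K$. The path loss is $\beta(r)=(r_0+r)^{-\ell}$, with $\ell>0$ and $r_0\ge0$. In \cite{SAAD}, $r_0=0$ and $\mathcal K$ is exponential. For $u=(x,\eta)$ and $v=(y,\eta')$ in $\W$ write $g(u,v)=\eta\,\beta(|x-y|)$. Given a noise level $N_0\ge0$ and thresholds $\tau_\lambda>0$, $\lambda\in\mathbb N$, the network is built as follows.

\begin{itemize}
\item Let $X_1,X_2,\dots$ be independent with law $\pi$, and let $n=n_\lambda$ be the value at time $\lambda$ of an independent Poisson process of rate one. The devices are $X_1,\dots,X_n$, each consisting of a position and a power. Put $g_{ij}=g(X_i,X_j)$.
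\item Each ordered pair $i\ne j$ receives an independent copy $h_{ij}$ of a fading variable $h\ge0$. Its law does not depend on $\lambda$, and $\mathbb Eh=1$. Put $\bF(x)=\mathbb P(h>x)$.
\item Devices $i$ and $j$ are linked if
\begin{equation}\label{sinr}
g_{ij}h_{ij}>\tau_\lambda\Big(N_0+\frac1\lambda\sum_{k\ne i,j}g_{kj}h_{kj}\Big)
\end{equation}
and the same inequality holds with $i$ and $j$ exchanged.
\end{itemize}
When $N_0=0$, the factor $1/\lambda$ is only a normalization of $\tau_\lambda$.

Let $Q_\lambda(u,v)$ be the probability that two additional devices $u,v$ are linked. We always take a sequence $a_\lambda>0$ with
\begin{equation}\label{seq}
a_\lambda\to0,\qquad \lambda a_\lambda\to\infty,\qquad a_{\lambda+1}/a_\lambda\to1 .
\end{equation}
The scaling hypothesis is the following.
\begin{itemize}
\item[(H)] For all $u,v\in\W$ with distinct positions, $Q_\lambda(u,v)/a_\lambda\to q(u,v)\in(0,\infty)$, and the measure $\rho=q\,\pi\otimes\pi$ is finite.
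\end{itemize}

With $E$ the set of links, the empirical power measure and the empirical connectivity measure are
\[
U_1^\lambda=\frac1\lambda\sum_{i\le n}\delta_{X_i},\qquad
U_2^\lambda=\frac1{\lambda^2a_\lambda}\sum_{\{i,j\}\in E}\big(\delta_{(X_i,X_j)}+\delta_{(X_j,X_i)}\big).
\]
The second lies in the space $\mathcal M$ of finite symmetric measures on $\W\times\W$, which carries the weak topology. We write $\|\nu\|$ for total mass, and $\bP,\bE$ for probability and expectation given the devices. For $\nu,\sigma\in\mathcal M$ let
\[
\HH(\nu\|\sigma)=\int\log\frac{d\nu}{d\sigma}\,d\nu-\|\nu\|+\|\sigma\|
\]
if $\nu\ll\sigma$, and $\HH(\nu\|\sigma)=\infty$ otherwise. In particular $\HH(0\|\sigma)=\|\sigma\|$. We use the standard formula
\begin{equation}\label{var}
\HH(\nu\|\sigma)=\sup_\varphi\big\{\langle\varphi,\nu\rangle-\langle e^\varphi-1,\sigma\rangle\big\},
\end{equation}
where $\varphi$ ranges over bounded continuous symmetric functions.

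By the \emph{relative entropy LDP} we mean the LDP for $U_2^\lambda$ under $\bP$ with speed $\lambda^2a_\lambda$ and rate function $\frac12\HH(\cdot\|\rho)$. This is the weak-topology form of \cite[Theorem 2.2(ii)]{SAAD}. The condition $a_\lambda\to0$ is necessary for it, because $\|U_2^\lambda\|\le n^2/(\lambda^2a_\lambda)$ while every multiple of $\rho$ has finite rate. The last condition in \eqref{seq} is a regularity assumption that we add. Every regularly varying sequence satisfies it.

\section{Main Results}\label{S2}

We first identify the networks that satisfy (H). Put
\[
m(v)=N_0+\int g(u,v)\,\pi(du),\qquad J_\lambda=-\log\big(\lambda\bF(\lambda)\big).
\]
The number $J_\lambda$ will be the cost of jamming one receiver.

\begin{theorem}\label{T1}
Assume \eqref{seq}. Then {\rm(H)} holds if and only if all of the following hold:
\begin{itemize}
\item[(a)] $\bF$ is regularly varying with index $-\alpha$, for some $\alpha\in[1,\infty)$;
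\item[(b)] $r_0>0$ or $2\alpha\ell<d$;
\item[(c)] $\bF(\tau_\lambda)^2/a_\lambda\to c$ for some $c\in(0,\infty)$.
\end{itemize}
In that case $J_\lambda\to\infty$, $J_\lambda=(\alpha-1+o(1))\log\lambda$, and
\begin{equation}\label{q}
q(u,v)=c\Big(\frac{g(u,v)\,g(v,u)}{m(u)\,m(v)}\Big)^{\alpha}.
\end{equation}
\end{theorem}

Let $\F$ be the set of measurable $f:\W\to[0,1]$, taken up to $\pi$-null sets. Think of $f(u)$ as the fraction of devices of type $u$ that are not jammed. Define
\[
\rho_f(du,dv)=f(u)f(v)\,\rho(du,dv),\qquad D(f)=\int(1-f)\,d\pi .
\]
We use the convention $\infty\cdot0=0$.

\begin{theorem}\label{T2}
Assume \eqref{seq} and {\rm(H)}. For almost every realization of the devices, the following hold under $\bP$ along any sequence $\lambda\to\infty$ on which $J_\lambda/(\lambda a_\lambda)\to\kappa\in[0,\infty]$.
\begin{itemize}
\item[(i)] $U_2^\lambda$ satisfies an LDP in $\mathcal M$ with speed $\lambda^2a_\lambda$ and good rate function
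\[
I_\kappa(\nu)=\min_{f\in\F}\Big\{\tfrac12\HH(\nu\|\rho_f)+\kappa D(f)\Big\}.
\]
\item[(ii)] If $\kappa=0$, then $U_2^\lambda$ also satisfies an LDP with speed $\lambda J_\lambda$ and good rate function
\[
I_*(\nu)=\begin{cases}D(f)&\text{if $\nu=\rho_f$ with $f\in\F$,}\\ \infty&\text{otherwise.}\end{cases}
\]
\end{itemize}
\end{theorem}

Since $q>0$, the measure $\rho_f$ determines $f$, so $I_*$ is well defined. Now let
\[
\bar q=\operatorname*{ess\,sup}_{u}\int q(u,v)\,\pi(dv)\in(0,\infty],
\]
where the essential supremum is with respect to $\pi$. This is the largest limiting expected degree, in units of $\lambda a_\lambda$.

\begin{theorem}[Logarithmic barrier]\label{T3}
Assume \eqref{seq} and {\rm(H)}. For almost every realization of the devices, the relative entropy LDP holds if and only if
\begin{equation}\label{crit}
\liminf_{\lambda\to\infty}\frac{J_\lambda}{\lambda a_\lambda}\ge\bar q .
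\end{equation}
In particular:
\begin{itemize}
\item[(i)] Whatever the fading law, it fails unless $\lambda a_\lambda=O(\log\lambda)$.
\item[(ii)] If the powers are unbounded, for example exponential, it fails unless $\lambda a_\lambda=o(\log\lambda)$. If $\alpha>1$, this condition is also sufficient.
\item[(iii)] If the powers are bounded and $\alpha>1$, it holds if and only if $\limsup \bar q\,\lambda a_\lambda/\log\lambda\le\alpha-1$.
\end{itemize}
\end{theorem}

The range in (ii) is attained whenever $r_0>0$ or $\ell<d/2$. Take Pareto fading of mean one with an index $\alpha>1$ that satisfies Theorem~\ref{T1}(b), and choose $\tau_\lambda$ with $\bF(\tau_\lambda)=\sqrt{a_\lambda}$. Other laws can do worse. If $\bF(x)\asymp x^{-1}(\log x)^{-2}$ and the powers are exponential, then \eqref{crit} reads $\lambda a_\lambda=o(\log\log\lambda)$.

Beyond the barrier, the two tails of the number of links have different speeds.

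\begin{cor}\label{C1}
Assume \eqref{seq} and {\rm(H)}. Almost surely, for $z>1$,
\[
\lim_{\lambda\to\infty}\frac1{\lambda^2a_\lambda}\log\bP\big(\|U_2^\lambda\|\ge z\|\rho\|\big)=-\frac{\|\rho\|}2\,(z\log z-z+1).
\]
If also $\lambda a_\lambda/J_\lambda\to\infty$, then for $0<z<1$,
\[
\lim_{\lambda\to\infty}\frac1{\lambda J_\lambda}\log\bP\big(\|U_2^\lambda\|\le z\|\rho\|\big)=-\min\big\{D(f):\|\rho_f\|\le z\|\rho\|\big\}\in[\sqrt z-1,\,0).
\]
\end{cor}

The asymptotic equipartition property, in contrast, has no barrier. It takes the same form as for independent links; compare \cite{DA} and \cite[Theorem 2.3]{SAAD}.

\begin{cor}\label{C2}
Assume \eqref{seq} and {\rm(H)}, and let $P_\lambda(E)$ be the $\bP$-probability of the observed set of links. Almost surely,
\[
\frac{-\log P_\lambda(E)}{\lambda^2a_\lambda\log(1/a_\lambda)}\to\frac{\|\rho\|}2\qquad\text{in $\bP$-probability.}
\]
\end{cor}

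\begin{remark}
The zero set $\{\rho_f:f\in\F\}$ of $I_0$ is not convex, so the G\"artner--Ellis theorem cannot give Theorem~\ref{T2} directly. Also, the weak topology cannot be replaced by the $\tau$-topology. All the measures $U_2^\lambda$ are carried by one countable $\rho$-null set, so the lower bound would fail at $\rho$.
\end{remark}

\section{Proof of Theorem~\ref{T1} by Regular Variation}\label{S3}

From now on we write $a,\tau,J$ for $a_\lambda,\tau_\lambda,J_\lambda$. For an additional device $v$ let $V_v=N_0+\lambda^{-1}\sum_{k\le n}g(X_k,v)h_{kv}$. Then
\begin{equation}\label{Q}
Q_\lambda(u,v)=\mathbb E\Big[\bF\Big(\frac{\tau V_v}{g(u,v)}\Big)\bF\Big(\frac{\tau V_u}{g(v,u)}\Big)\Big].
\end{equation}

\subsection{Integrable path loss}\label{S31}

Suppose that $r_0>0$ or $\ell<d$. Then $m$ depends only on the position, is continuous, and is bounded away from $0$ and $\infty$. The variable $V_v$ is an average of $\lambda$ independent copies of a non-negative variable with mean $m(v)$. Hence $V_v\to m(v)$ in probability, and $\mathbb P(V_v<(1-\eps)m(v))$ decays exponentially for each $\eps\in(0,1)$. Put
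\[
w(u,v)=\frac{g(u,v)}{m(v)},\qquad \Phi(x)=\bF\Big(\frac{x\tau}{w(u,v)}\Big)\bF\Big(\frac{x\tau}{w(v,u)}\Big).
\]
By \eqref{Q} and monotonicity,
\begin{equation}\label{sand}
(1-o(1))\Phi(1+\eps)-o(1/\lambda)\le Q_\lambda(u,v)\le(1+o(1))\Phi(1-\eps)+o(1/\lambda).
\end{equation}
The additive errors are $o(a)$.

If (a) and (c) hold, then $\tau\to\infty$, and \eqref{sand} gives $Q_\lambda/a\to q$ with $q$ as in \eqref{q}. This function is comparable to $(\eta\eta')^\alpha\beta(|x-y|)^{2\alpha}$, so it is integrable exactly when (b) holds.

Conversely, assume (H) and fix two distinct positions. For $x>0$ choose the two powers so that $w(u,v)=w(v,u)=1/x$, and put $\chi(x)=\sqrt{q(u,v)}$. By \eqref{sand}, whenever $x_1<x<x_2$,
\[
\chi(x_2)\le\liminf\frac{\bF(\tau x)}{\sqrt a}\le\limsup\frac{\bF(\tau x)}{\sqrt a}\le\chi(x_1).
\]
So $\chi$ is non-increasing, and $\bF(\tau x)/\sqrt a\to\chi(x)\in(0,\infty)$ at its continuity points. Also $\bF(\tau x)\to0$ for all $x>0$. This forces $\tau\to\infty$, since a bounded subsequence would give $h=0$ almost surely.

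We now use \cite[Section VIII.8, Lemma 3]{Fe}. It states that a monotone function $U$ is regularly varying, with a finite index, if $c_kU(t_kx)$ has a finite positive limit for a dense set of $x>0$, where $t_k\to\infty$ and $c_{k+1}/c_k\to1$. By \eqref{seq}, $\bF$ is therefore regularly varying with some index $-\alpha$, and $\alpha\ge1$ because $\mathbb Eh<\infty$. Convergence at one continuity point of $\chi$ now gives (c). Formula \eqref{q} and condition (b) follow as before.

Finally, $\mathbb Eh<\infty$ gives $\lambda\bF(\lambda)\to0$, and regular variation gives $\bF(\lambda)=\lambda^{-\alpha+o(1)}$. These are the two claims about $J$.

\subsection{Non-integrable path loss}

It remains to show that (H) is impossible when $r_0=0$ and $\ell\ge d$. Take $u,v$ with distinct interior positions. We prove \eqref{sand} with $w=g$, with $\tau$ replaced by $b\tau$ for some $b=b_\lambda$, and with $\bF$ replaced by the tail of a fixed non-zero integrable variable. Neither $b$ nor this variable will depend on $u,v$. The argument of Section~\ref{S31} then gives $q=c\,(g(u,v)g(v,u))^\alpha$ at interior positions, with $\alpha\ge1$. This function is not integrable, which contradicts (H).

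\emph{The case $\ell=d$.} Let $b=\omega_d\log\lambda\int\eta\,\mathcal K(d\eta)$, where $\omega_d$ is the volume of the unit ball. Keep only the devices at distance at least $\lambda^{-(1-\eps)/d}$ from $v$, and truncate their marks $\eta h$ at a large constant $K$. Their contribution to $V_v$ is a Poisson sum with terms at most $K\lambda^{-\eps}$ and mean at least $(1-2\eps)b$. Chernoff's bound gives $\mathbb P(V_v<(1-3\eps)b)=o(1/\lambda)$.

With probability tending to one there is no device within distance $(\lambda\log\lambda)^{-1/d}$ of $v$, and the remaining devices contribute a mean of $(1+o(1))b$. Together with the lower bound, this gives $V_v/b\to1$ in probability. Now \eqref{sand} follows, with $\bF$ unchanged.

\emph{The case $\ell>d$.} Let $b=\lambda^{\ell/d-1}$, and fix disjoint balls in $\D$ centred at the two positions. Let $\xi_u^0$ and $\xi_v^0$ be the contributions of the respective balls to $V_u/b$ and $V_v/b$. Complete each ball by its own independent marked Poisson process of intensity $\lambda$ on the rest of $\mathbb R^d$. This increases $\xi_u^0,\xi_v^0$ to independent copies $\xi_u,\xi_v$ of a finite variable $\xi$, whose law does not depend on $\lambda$, by scaling.

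Looking for one nearby device with $\eta h$ bounded below gives $\mathbb P(\xi<x)\le\exp(-c'x^{-d/\ell})$ for some $c'>0$. Hence $h/\xi$ is integrable, where $h$ and $\xi$ are independent. For large $\lambda$ the same bound holds for $\xi^0_u$ and $\xi^0_v$ at $x=b^{-1/2}$.

Condition on the devices in $\D$ and on the fading variables that occur in $\xi_u^0$ and $\xi_v^0$. Outside an event of probability $o(1/\lambda)$, both variables are at least $b^{-1/2}$ and, by a fourth moment bound, the total power is $O(\lambda)$. The non-negative remainders $V_v/b-\xi_v^0$ and $\xi_v-\xi_v^0$ then have conditional means $O(1/b)$. So they are at most $\eps\xi_v^0$ with conditional probability $1-O(b^{-1/2})$, and likewise for $u$. Put
\[
\Psi(x)=\mathbb E\Big[\bF\Big(\frac{xb\tau\xi_v^0}{g(u,v)}\Big)\bF\Big(\frac{xb\tau\xi_u^0}{g(v,u)}\Big)\Big],
\]
and let $\Phi(x)$ be the same expression with $\xi_u,\xi_v$ in place of $\xi_u^0,\xi_v^0$. We have shown that
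\begin{align*}
(1-o(1))\Psi(1+\eps)-o(1/\lambda)&\le Q_\lambda(u,v)\le\Psi(1),\\
(1-o(1))\Psi((1+\eps)x)-o(1/\lambda)&\le\Phi(x)\le\Psi(x).
\end{align*}
These inequalities give \eqref{sand} for the tail of $h/\xi$. \qed

\section{Proof of Theorem~\ref{T2} by Freezing the Interference}\label{S4}

Put $T=\tau/(1+\tau/\lambda)$. Markov's inequality gives $\tau\le1/\bF(\tau)=O(a^{-1/2})=o(\lambda)$. Hence $T\sim\tau$ and $\bF(T)^2\sim ca$. Define
\[
R_j=\frac1{m(X_j)}\Big(N_0+\frac1\lambda\sum_{k\ne j}g_{kj}h_{kj}\Big),\qquad
\A_{ij}(x)=\{g_{ij}h_{ij}>xT\,m(X_j)\}.
\]
For $t\in[0,\infty]^n$, let $G(t)$ be the set of pairs $\{i,j\}$ for which both $\A_{ij}(t_j)$ and $\A_{ji}(t_i)$ occur. Let $U(t)$ be its empirical connectivity measure. Rearranging \eqref{sinr} shows that
\[
E=G(R),\qquad U_2^\lambda=U(R).
\]
Under $\bP$ the variables $R_j$ are independent, and for deterministic $t$ the edges of $G(t)$ are independent. However, $R$ and $G(t)$ are built from the same fading variables, and this dependence has to be controlled.

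\subsection{The interference at one receiver}

By Theorem~\ref{T1}(b) we can fix $p>\alpha$ and $s>2$ with $\sup_v\int g(u,v)^{sp}\,\pi(du)<\infty$. We use two facts on regular variation \cite[Theorems 1.5.2 and 1.5.6]{BGT}. First, $\bF(xy)/\bF(y)\to x^{-\alpha}$ as $y\to\infty$, uniformly in $x\in[x_0,\infty]$ for each $x_0>0$. Second, Potter's bound and monotonicity give
\begin{equation}\label{potter}
\bF(xy)\le C(1+x^{-p})\,\bF(y)\qquad(x>0,\ y\ge1).
\end{equation}

\begin{lemma}\label{L1}
Almost surely $U_1^\lambda\to\pi$ weakly, $\max_j|\bE R_j-1|\to0$, and for large $\lambda$,
\begin{equation}\label{mom}
\sum_{i\ne j}g_{ij}^{sp}\le C\lambda^2,\qquad \max_j\sum_{k\ne j}g_{kj}^p\le C\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The convergence of $U_1^\lambda$ and the first bound follow from the strong laws for averages and for $U$-statistics.

Given $X_j$, the variables $g_{kj}^p$ are independent with uniformly bounded $s$th moments. By the Marcinkiewicz--Zygmund inequality and a union bound, the event $\max_{j\le N}\sum_{k\le N,\,k\ne j}g_{kj}^p>CN$ has probability $O(N^{1-s/2})$ for a suitable $C$. The Borel--Cantelli lemma along powers of two, and monotonicity in $N$, give the second bound.

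The function $g\wedge K$ is bounded and continuous, and $\D$ is compact. So $\int(g(u,v)\wedge K)\,(U_1^\lambda-\pi)(du)\to0$ uniformly in $v$. Removing the truncation changes both $\lambda^{-1}\sum_{k\ne j}g_{kj}$ and $m$ by $O(K^{1-p})$, and $p>1$. This proves the claim about $\bE R_j$.
\end{proof}

We fix a realization with these properties. All estimates below are for large $\lambda$.

\begin{lemma}\label{L2}
Let $\eps\in(0,1)$ and $A>0$. The following hold uniformly in $j$, with a constant $c_\eps>0$.
\begin{itemize}
\item[(a)] $\bP(R_j<1-\eps)\le e^{-c_\eps\lambda}$.
\item[(b)] $\sum_{k\ne j}\bP(g_{kj}h_{kj}>x\lambda)\le Cx^{-p}e^{-J}$ for all $x\in(0,1]$.
\item[(c)] There is $x=x(\eps,A)\in(0,1]$ with $\bP\big(R_j>1+\eps,\ \max_{k\ne j} g_{kj}h_{kj}\le x\lambda\big)\le e^{-AJ}$.
\item[(d)] $\bP(R_j>1/\eps)\ge c_\eps e^{-J}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Truncate $g_{kj}$ and $h_{kj}$ at a constant so large that the mean of $R_j$ stays above $1-\eps/2$. This is possible by Lemma~\ref{L1}. Then apply Hoeffding's inequality.

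(b) Use \eqref{potter} with $y=\lambda$, and then \eqref{mom}.

(c) This is the truncation argument of Fuk and Nagaev; see \cite{Na}. Let $\zeta_k=\lambda^{-1}g_{kj}h_{kj}\mathbf 1\{g_{kj}h_{kj}\le x\lambda\}$. For $z\in(0,1]$ we have $\zeta_k^2\le z\zeta_k+\mathbf 1\{\zeta_k>z\}$. Taking $z=e^{-J/(p+1)}$ and using (b), we get
\[
\sigma^2:=\sum_k\bE\zeta_k^2\le Ce^{-J/(p+1)}.
\]
On the event in (c), $\sum_k(\zeta_k-\bE\zeta_k)\ge y:=\frac\eps2\min m$. By Bennett's inequality this has probability at most $(e\sigma^2/(xy))^{y/x}$. Choose $x$ with $y/x>A(p+1)$, and recall that $J\to\infty$.

(d) At least $\lambda/3$ of the gains $g_{kj}$ exceed a fixed positive constant. It suffices that $h_{kj}>C\lambda/\eps$ for one such $k$. Since $\lambda\bF(\lambda)\to0$ and $\bF$ is regularly varying, this has probability at least $c_\eps\lambda\bF(\lambda)$.
\end{proof}

\subsection{Graphs with frozen interference}

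Put $q_{ij}=q(X_i,X_j)$ and $M_{ij}=1+g_{ij}^{2p}+g_{ji}^{2p}$. By \eqref{mom} and $s>2$, the array $M$ is uniformly integrable:
\begin{equation}\label{ui}
\lim_{K\to\infty}\limsup_{\lambda\to\infty}\lambda^{-2}\sum_{i\ne j}M_{ij}\mathbf 1\{M_{ij}>K\}=0 .
\end{equation}
By \eqref{potter},
\begin{equation}\label{arc}
\bP(\A_{ij}(1/2))\le C\sqrt a\,(1+g_{ij}^p).
\end{equation}
We claim that
\begin{equation}\label{pair}
\sum_{i\ne j}\ \sup_{x,y\in[1/2,\infty]}\Big|\bP(\A_{ij}(x))\,\bP(\A_{ji}(y))-a\,q_{ij}(xy)^{-\alpha}\Big|=o(\lambda^2a).
\end{equation}
Indeed, both terms are at most $CaM_{ij}$, so by \eqref{ui} we may restrict to pairs with $M_{ij}\le K$. For these pairs the uniform convergence of $\bF(xT)/\bF(T)$ applies.

Give $\F$ the topology of weak convergence of the measures $f\pi$, in which it is compact. We say that a deterministic sequence $t=t^\lambda\in[1,\infty]^n$ has \emph{profile} $f$ if
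\[
\frac1\lambda\sum_it_i^{-\alpha}\delta_{X_i}\to f\pi\quad\text{weakly.}
\]
These measures are dominated by $U_1^\lambda$. So every sequence $t$ has a subsequence with a profile in $\F$.

\begin{lemma}\label{L3}
The maps $f\mapsto\rho_f$ and $f\mapsto D(f)$ are continuous. For each $K<\infty$ the set $\{(\nu,f):\HH(\nu\|\rho_f)\le K\}$ is compact. Consequently the minimum defining $I_\kappa$ is attained, and $I_\kappa$ and $I_*$ are good rate functions.
\end{lemma}

\begin{proof}
Continuity of $D$ is immediate. Continuity of $\rho_f$ follows on replacing $q$ by the bounded continuous function $q\wedge L$, with an error that tends to zero uniformly in $f$ as $L\to\infty$. By \eqref{var}, the set in question is therefore closed.

Choose a symmetric $\psi\ge1$ with compact sublevel sets and $\langle e^\psi,\rho\rangle<\infty$. Young's inequality gives $\langle\psi,\nu\rangle\le\HH(\nu\|\rho_f)+\langle e^\psi,\rho\rangle$, and Prokhorov's theorem gives compactness. The level sets of $I_\kappa$ and $I_*$ are continuous images of compact sets.
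\end{proof}

\begin{lemma}\label{L4}
Let $t$ have profile $f$, and let $p_{ij}=\bP(\{i,j\}\in G(t))$. Then $\bE U(t)\to\rho_f$ weakly and $\sum p_{ij}^2=o(\lambda^2a)$. For bounded continuous symmetric $\varphi$,
\begin{equation}\label{mgf}
\frac1{\lambda^2a}\log\bE\,e^{\lambda^2a\langle\varphi,U(t)\rangle/2}\to\frac12\langle e^\varphi-1,\rho_f\rangle .
\end{equation}
For closed $\Gamma\subset\mathcal M$,
\[
\limsup\frac1{\lambda^2a}\log\bP(U(t)\in\Gamma)\le-\frac12\inf_{\nu\in\Gamma}\HH(\nu\|\rho_f).
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{pair} and the definition of a profile, after truncating $q$ by means of \eqref{ui}. The second follows from $p_{ij}\le\min(1,CaM_{ij})$ and \eqref{ui}. The logarithm in \eqref{mgf} equals $\sum_{i<j}\log\big(1+p_{ij}(e^{\varphi(X_i,X_j)}-1)\big)$, so these two claims give \eqref{mgf}.

By \eqref{var} and \cite[Theorem 4.5.3]{DZ}, the upper bound holds for compact sets. The convergent sequence $\bE U(t)$ is tight, so there is a symmetric $\psi\ge1$ with compact sublevel sets for which $\langle e^\psi,\bE U(t)\rangle$ is bounded. Then $\bE e^{\lambda^2a\langle\psi,U(t)\rangle/2}\le e^{C\lambda^2a}$. This gives exponential tightness, and hence the bound for closed sets.
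\end{proof}

\subsection{Rounding the interference}

For $\eps\in(0,1/2)$ define a random vector $R^\eps$ by
\[
R_j^\eps=\begin{cases}1&\text{if }|R_j-1|\le\eps,\\ \max\{(1+\eps)^k:k\in\mathbb N,\ (1+\eps)^k\le R_j\}&\text{if }1+\eps<R_j\le1/\eps,\\ \infty&\text{otherwise.}\end{cases}
\]
It takes values in a set $\mathcal T_\eps\subset[1,\infty]^n$ of size $e^{O(\lambda)}$. Let $B_\eps=\{j:R_j<1-\eps\}$. Fix $\theta<1$ with $\theta(1-1/s)>1/2$.

Call a sequence of events \emph{negligible} if, for every $A$, its probability is eventually at most $e^{-A\lambda^2a}$. We shall use Chernoff's bound in this form: a sum of independent indicators with mean at most $\gamma\lambda^2a$ exceeds $\delta\lambda^2a$ with probability at most
\begin{equation}\label{chern}
(e\gamma/\delta)^{\delta\lambda^2a}.
\end{equation}
Since $\lambda=o(\lambda^2a)$, a union over $e^{O(\lambda)}$ such events does not change the exponential rate.

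\begin{lemma}\label{L5}
For every $\eps$, the event $\{|B_\eps|>\lambda a^\theta\}$ is negligible. For all $\delta,A>0$ there is an $\eps$ such that
\[
\bP\big(|G(R)\,\triangle\,G(R^\eps)|>\delta\lambda^2a\big)\le e^{-A\lambda^2a}.
\]
\end{lemma}

\begin{proof}
By independence and Lemma~\ref{L2}(a), the first event has probability at most $2^ne^{-c_\eps\lambda^2a^\theta}$. It is negligible because $a^\theta/a\to\infty$. Assume now that $|B_\eps|\le\lambda a^\theta$. A pair in the symmetric difference is of one of three kinds.

\emph{One end lies in $B_\eps$.} The pair is then an edge of $G(R)$. There are at most $\lambda^2a^{2\theta}=o(\lambda^2a)$ pairs inside $B_\eps$. An edge with $i\in B_\eps$ and $j\notin B_\eps$ requires $\A_{ij}(1/2)$. For a fixed set $B$ of size at most $\lambda a^\theta$, the bounds \eqref{arc} and \eqref{mom} and H\"older's inequality give
\[
\sum_{i\in B}\sum_{j\ne i}\bP(\A_{ij}(1/2))\le C\lambda^2a^{1/2+\theta(1-1/s)}=o(\lambda^2a).
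\]
By \eqref{chern} and a union over $B$, the event that there are more than $\delta\lambda^2a/3$ pairs of this kind is negligible.

\emph{Neither end lies in $B_\eps$, and one end $j$ has $R_j>1/\eps$.} Again the pair $\{i,j\}$ is an edge of $G(R)$, so $\A_{ij}(1/\eps)\cap\A_{ji}(1/2)$ occurs. The events that this happens for one of the two orderings are independent over unordered pairs. By \eqref{pair}, their expected number is at most $C\eps\lambda^2a$.

\emph{Both rounded values are finite.} Then $(1-\eps)R^\eps\le R\le(1+\eps)R^\eps$ at both ends. So the pair lies in $G((1-\eps)t)\setminus G((1+\eps)t)$ for $t=R^\eps$. For each fixed $t\in\mathcal T_\eps$, pairs belong to this set independently, and by \eqref{pair} its expected size is at most $C\eps\lambda^2a$.

In the last two cases $C$ does not depend on $\eps$. Apply \eqref{chern} with $\delta/3$ in place of $\delta$, take a union over $t\in\mathcal T_\eps$, and choose $\eps$ small.
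\end{proof}

\subsection{The upper bounds}

Let $\Gamma\subset\mathcal M$ be closed, and let $\Gamma^\delta$ be its closed $\delta$-neighbourhood in the bounded Lipschitz metric. Changing $k$ edges moves an empirical connectivity measure by at most $2k/(\lambda^2a)$. Fix $\delta,A>0$ and take $\eps$ from Lemma~\ref{L5}. Then
\begin{equation}\label{up0}
\bP(U_2^\lambda\in\Gamma)\le e^{-A\lambda^2a}+e^{O(\lambda)}\max_{t\in\mathcal T_\eps}\bP\big(U(t)\in\Gamma^{2\delta}\big).
\end{equation}

We refine this by charging for jammed receivers. Take $x=x(\eps,2A/\delta)$ from Lemma~\ref{L2}(c). Call $k\neq j$ a \emph{witness} for $j$ if $g_{kj}h_{kj}>x\lambda$. By independence over $j$, the probability that at least $\delta\lambda$ receivers have $R_j>1+\eps$ but no witness is at most $2^ne^{-2A\lambda J}\le e^{-A\lambda J}$. Let $N(t)=|\{j:t_j>1\}|$. Outside this event, and when $|B_\eps|\le\delta\lambda$, at least $(N(R^\eps)-2\delta\lambda)_+$ receivers have a witness.

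Fix $t\in\mathcal T_\eps$, a set $S$ of receivers and a map $j\mapsto k(j)$ on $S$. Let $\mathcal B$ be the event that $k(j)$ is a witness for $j$ for every $j\in S$. It is independent of the graph obtained from $G(t)$ by deleting the pairs $\{k(j),j\}$. There are at most $n=o(\lambda^2a)$ such pairs, so
\[
\bP\big(\mathcal B,\ U(t)\in\Gamma^{2\delta}\big)\le\bP(\mathcal B)\,\bP\big(U(t)\in\Gamma^{3\delta}\big).
\]
By Lemma~\ref{L2}(b), the sum of $\bP(\mathcal B)$ over all maps $k(\cdot)$ is at most $(Cx^{-p}e^{-J})^{|S|}$. Summing also over $S$ and $t$, we obtain
\begin{multline}\label{up1}
\bP(U_2^\lambda\in\Gamma)\le2e^{-A\lambda^2a}+e^{-A\lambda J}\\
+e^{O(\lambda)}\max_{t\in\mathcal T_\eps}e^{-J(N(t)-2\delta\lambda)_+}\,\bP\big(U(t)\in\Gamma^{3\delta}\big).
\end{multline}

Pass to a subsequence that realizes the upper limit under study, and then to a further subsequence on which the maximizers $t$ have a profile $f$. Since $1-t_j^{-\alpha}\le\mathbf 1\{t_j>1\}$, we have $\liminf N(t)/\lambda\ge D(f)$.

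For part (i), use \eqref{up0} if $\kappa=0$ and \eqref{up1} if $\kappa>0$. Apply Lemma~\ref{L4}, take the infimum over $f$, and let $A\to\infty$. This gives
\[
\limsup\frac{\log\bP(U_2^\lambda\in\Gamma)}{\lambda^2a}\le-\inf_{\nu\in\Gamma^{3\delta},\,f\in\F}\Big\{\tfrac12\HH(\nu\|\rho_f)+\kappa\,(D(f)-2\delta)_+\Big\}.
\]
Let $\delta\downarrow0$. If the infima stay bounded, then by Lemma~\ref{L3} near-minimizers have a limit point $(\nu,f)$ with $\nu\in\Gamma$. When $\kappa=\infty$ this limit has $D(f)=0$. By lower semicontinuity, the limit of the infima is at least $\inf_\Gamma I_\kappa$.

For part (ii), we have $\lambda J=o(\lambda^2a)$, and we use \eqref{up1}. If $\rho_f\notin\Gamma^{3\delta}$, then Lemmas~\ref{L3} and~\ref{L4} bound its last term by $e^{-c'\lambda^2a}$ for some $c'>0$. Otherwise $D(f)\ge\inf_{\Gamma^{3\delta}}I_*$. Since $\lambda=o(\lambda J)$, it follows that
\[
\limsup\frac{\log\bP(U_2^\lambda\in\Gamma)}{\lambda J}\le-\min\Big\{A,\ \inf_{\Gamma^{3\delta}}I_*-2\delta\Big\}.
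\]
Let $A\to\infty$ and $\delta\downarrow0$, and use that $I_*$ is good.

\subsection{The lower bounds}

Fix $f\in\F$, with $f=1$ if $\kappa=\infty$. Fix a bounded continuous symmetric $\varphi$, put $\nu=e^\varphi\rho_f$, and let $O$ be an open set containing $\nu$.

Choose sets $S=S_\lambda$ such that the vector $t$ equal to $\infty$ on $S$ and to $1$ elsewhere has profile $f$. To do so, take finite partitions of $\W$ into $\pi$-continuity sets, select the appropriate fraction of the devices in each cell, and refine the partitions slowly. Then $|S|/\lambda\to D(f)$. If $f=1$, take $S=\emptyset$.

We jam the receivers in $S$ and tilt the links between the others. For $\eps\in(0,1/2)$ put
\[
\mathcal J=\{R_j>1/\eps\text{ for all }j\in S\},\qquad Z=e^{\lambda^2a\langle\varphi,U(t)\rangle/2}.
\]
The event $\mathcal J$ depends only on the $h_{kj}$ with $j\in S$, and $Z$ depends only on those with $k,j\notin S$. Hence
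\[
\frac{d\tP}{d\bP}=\frac{\mathbf 1_{\mathcal J}}{\bP(\mathcal J)}\cdot\frac Z{\bE Z}
\]
defines a probability measure. By Lemma~\ref{L2}(d),
\begin{equation}\label{jam}
\bP(\mathcal J)\ge(c_\eps e^{-J})^{|S|}.
\end{equation}

In every case $|S|J=O(\lambda^2a)$. So \eqref{mgf} and \eqref{jam} give $\bE(d\tP/d\bP)^2\le e^{C_0\lambda^2a}$ for large $\lambda$, with $C_0$ independent of $\eps$. By the Cauchy--Schwarz inequality, events of $\bP$-probability at most $e^{-(C_0+1)\lambda^2a}$ have $\tP$-probability tending to zero. Fix $\delta>0$, and take $\eps$ from Lemma~\ref{L5} with $A=C_0+1$.

\emph{Step 1: the tilt jams few further receivers.} Let $j\notin S$. If $k\in S$, the law of $h_{kj}$ is unchanged. If $k\notin S$, let $e_{kj}$ be the indicator that $\{k,j\}\in G(t)$. This edge requires the event $\A_{jk}(1)$, which is independent of $h_{kj}$. Using Jensen's inequality in the denominator,
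\[
\tE h_{kj}=\frac{\bE\big[h_{kj}e^{\varphi(X_k,X_j)e_{kj}}\big]}{\bE\,e^{\varphi(X_k,X_j)e_{kj}}}
\le\frac{1+e^{\|\varphi\|_\infty}\bP(\A_{jk}(1))}{\exp\big(-\|\varphi\|_\infty\bP(\A_{jk}(1))\big)}\le1+C\,\bP(\A_{jk}(1)).
\]
By Lemma~\ref{L1} and \eqref{arc},
\[
\frac1\lambda\sum_{j\notin S}\tE(R_j-1)\le o(1)+\frac{C\sqrt a}{\lambda^2}\sum_{j\ne k}g_{kj}(1+g_{jk}^p)=o(1).
\]
For every $\eps'\in(0,1/2)$ we have $\sum_j\tE(1-R_j)_+\le\eps'n+\tE|B_{\eps'}|$, and $\tE|B_{\eps'}|=o(\lambda)$ by Lemma~\ref{L5}. Therefore $\sum_{j\notin S}\tE|R_j-1|=o(\lambda)$. On $S$ we have $R^\eps=t=\infty$. So there is a sequence $\gamma_\lambda\to0$ such that, with $\tP$-probability tending to one, $R^\eps$ and $t$ differ in at most $\gamma_\lambda\lambda$ coordinates.

\emph{Step 2: the network is close to $G(t)$.} Both $G(R^\eps)$ and $G(t)$ are contained in $G(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. By \eqref{ui} and \eqref{arc}, a fixed set of at most $\gamma_\lambda\lambda$ vertices meets $o(\lambda^2a)$ edges of $G(\mathbf 1)$ in $\bP$-expectation. By \eqref{chern} and a union bound, the event that some such set meets more than $\delta\lambda^2a$ edges is negligible. Together with Lemma~\ref{L5}, this gives
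\begin{equation}\label{close}
\tP\big(|G(R)\,\triangle\,G(t)|>2\delta\lambda^2a\big)\to0 .
\end{equation}

\emph{Step 3: the cost of the change of measure.} Under $\tP$ the edges of $G(t)$ are independent, with probabilities $p_{ij}e^{\varphi(X_i,X_j)}+O(p_{ij}^2)$. By Lemma~\ref{L4} and Chebyshev's inequality, $U(t)\to\nu$ in $\tP$-probability. If $\delta$ is small enough, \eqref{close} then gives $\tP(U_2^\lambda\in O)\to1$. Consequently
\[
\bP(U_2^\lambda\in O)\ge(1-o(1))\,\bP(\mathcal J)\,\bE Z\;e^{-\lambda^2a(\langle\varphi,\nu\rangle/2+o(1))}.
\]
By \eqref{mgf} and \eqref{jam},
\[
\liminf\frac{\log\bP(U_2^\lambda\in O)}{\lambda^2a}\ge-\kappa D(f)-\tfrac12\HH(\nu\|\rho_f).
\]
Any $\nu$ with $\HH(\nu\|\rho_f)<\infty$ is a limit, in total variation and in entropy, of measures $e^\varphi\rho_f$. To see this, clip its density to $[1/K,K]$ and approximate the logarithm by uniformly bounded continuous symmetric functions. This proves the lower bound in (i).

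For (ii) take $\varphi=0$. Then $Z=1$ and $\bP(U_2^\lambda\in O)\ge(1-o(1))\bP(\mathcal J)$. By \eqref{jam}, this is at least $\exp(-(D(f)+o(1))\lambda J)$. \qed

\section{Proof of Theorem~\ref{T3}, Corollary~\ref{C1} and Corollary~\ref{C2}}\label{S5}

\noindent{\bf Proof of Theorem~\ref{T3}.}
Put $q_1(u)=\int q(u,v)\,\pi(dv)$. We claim that $I_\kappa=\frac12\HH(\cdot\|\rho)$ if and only if $\kappa\ge\bar q$.

Since $\rho_f\le\rho$, formula \eqref{var} gives $\HH(\nu\|\rho_f)\ge\HH(\nu\|\rho)-(\|\rho\|-\|\rho_f\|)$. Also $1-f(u)f(v)\le(1-f(u))+(1-f(v))$, so $\|\rho\|-\|\rho_f\|\le2\bar qD(f)$. Thus $f=1$ is optimal when $\kappa\ge\bar q$.

If $\kappa<\bar q$, the set $Y=\{q_1>\kappa\}$ has positive measure. For $f=1-\gamma\mathbf 1_Y$ and small $\gamma>0$,
\[
\tfrac12\|\rho_f\|+\kappa D(f)=\tfrac12\|\rho\|-\gamma\int_Y(q_1-\kappa)\,d\pi+\tfrac12\gamma^2\rho(Y\times Y)<\tfrac12\|\rho\| .
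\]
As $z\downarrow0$ we have $\HH(z\rho_f\|\rho_f)\to\|\rho_f\|$ and $\HH(z\rho_f\|\rho)\to\|\rho\|$. So $I_\kappa(\nu)<\frac12\HH(\nu\|\rho)$ at the non-zero measure $\nu=z\rho_f$, for small $z$. This proves the claim.

Every subsequence of $J_\lambda/(\lambda a_\lambda)$ has a further subsequence with a limit in $[0,\infty]$. Theorem~\ref{T2}(i) and the uniqueness of rate functions therefore give the criterion \eqref{crit}. By \eqref{q}, $q_1(x,\eta)$ is comparable to $\eta^\alpha$, so $\bar q<\infty$ exactly when the powers are bounded. Statements (i)--(iii) now follow from $J_\lambda=(\alpha-1+o(1))\log\lambda$. \qed

\begin{remark}
When \eqref{crit} fails, so does the joint LDP for $(U_1^\lambda,U_2^\lambda)$ with the rate function of \cite[Theorem 2.1(ii)]{SAAD}. Indeed, $U_1^\lambda\to\pi$, and the conditional lower bound holds for almost every realization. So along a subsequence, every weak neighbourhood of $(\pi,\nu)$ has unconditional probability at least $\exp(-(I_\kappa(\nu)+o(1))\lambda^2a)$, with $\nu$ as above.
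\end{remark}

\noindent{\bf Proof of Corollary~\ref{C1}.}
Let $z>1$. By passing to subsequences we may assume that $\kappa$ exists. If $\|\nu\|\ge z\|\rho\|$, then \eqref{var} with $\varphi=\log z$ gives $\HH(\nu\|\rho_f)\ge\|\rho\|(z\log z-z+1)$ for every $f$. The choice $f=1$ and $\nu=z'\rho$, with $z'\downarrow z$, gives the matching lower bound on the probability.

Let $z<1$, and apply Theorem~\ref{T2}(ii). If $\|\rho_f\|\le z\|\rho\|$ and $0<\gamma<1$, then $\rho_{\gamma f}$ lies in the open set $\{\|\nu\|<z\|\rho\|\}$. Letting $\gamma\uparrow1$ shows that the upper and lower bounds agree. The minimum is attained by Lemma~\ref{L3}. It is positive because $f=1$ is not admissible, and it is at most $1-\sqrt z$ because $f=\sqrt z$ is admissible. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{C2}.}
Put $L=\lambda^2a\log(1/a)$ and $b=\|\rho\|/2$, and fix a small $\delta>0$. For fixed $x>0$, at most $e^{(x+o(1))L}$ graphs on $n$ vertices have at most $x\lambda^2a$ edges. Apply \eqref{close} with $f=1$ and $\varphi=0$, so that $\tP=\bP$. With probability tending to one,
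\[
|E\,\triangle\,G(\mathbf 1)|\le\delta\lambda^2a\qquad\text{and}\qquad|E|\le(b+\delta)\lambda^2a .
\]
The second inequality and the counting bound give $\bP(P_\lambda(E)<e^{-(b+2\delta)L})\to0$.

At most $e^{(b-3\delta)L}$ graphs have $P_\lambda>e^{-(b-3\delta)L}$. Let $\mathcal G$ be the family of graphs within $\delta\lambda^2a$ edge changes of one of them, so that $|\mathcal G|\le e^{(b-2\delta+o(1))L}$. By \eqref{ui}, Lemma~\ref{L4} and Chebyshev's inequality, there is a $K$ such that, with probability tending to one, $G(\mathbf 1)$ has at least $(b-\delta)\lambda^2a$ edges with $M_{ij}\le K$. By independence, each such value of $G(\mathbf 1)$ has probability at most
\[
(CKa)^{(b-\delta)\lambda^2a}=e^{-(b-\delta+o(1))L}.
\]
Hence $\bP(G(\mathbf 1)\in\mathcal G)\to0$, and so $\bP(P_\lambda(E)>e^{-(b-3\delta)L})\to0$. \qed

\section{Conclusion}\label{S6}

For SINR networks with a common threshold and a fixed fading law of finite mean, satisfying \eqref{seq} and (H), we have found the conditional large deviations of the empirical connectivity measure. The relative entropy rate of \cite{SAAD} is correct exactly when jamming a receiver costs, asymptotically, at least as much as removing its links one at a time. This never holds beyond mean degree of order $\log\lambda$. The upper tail of the number of links and the equipartition property keep their independent-link form throughout.

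We have not treated fading laws that change with $\lambda$, or thresholds that depend on the power. By Theorem~\ref{T1}, Rayleigh and log-normal fading are incompatible with \eqref{seq} and (H), so their large deviations require a different scaling.

\end{document}
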